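# Submodular Maximization Under a Matroid Constraint: The Discriminant Bound, One Exchange at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy algorithm for maximizing a monotone submodular function over a matroid is revisited. Rajaraman and Vaze showed that its approximation ratio is at least $\min\{1,1/(c+1/d_{\min})\}$, where $c$ is the curvature and $d_{\min}$ is the minimum **discriminant**. A short proof of this theorem is given, in its full form and directly from the definitions. The proof follows the best value still attainable as the algorithm runs, and bounds each drop in that value by exchanging one element. It evaluates the function only on independent sets, so the theorem extends to functions defined only on those sets. The same argument gives the refined guarantees for the offline and online submodular partition problems.

## 1 Introduction

This paper concerns the greedy algorithm for maximizing a monotone submodular function over the independent sets of a matroid. The algorithm is exact for linear objectives (Edmonds (1971)), and it obtains at least half the optimum for monotone submodular ones (Fisher et al. (1978)). Conforti and Cornuéjols (1984) interpolated between these results with the guarantee $1/(1+c)$, where the *curvature* $c\in[0,1]$ measures how much an element's increment can shrink as the solution grows. More elaborate algorithms reach $1-1/e$ (Calinescu et al. (2011)) and $1-c/e-\epsilon$ (Sviridenko et al. (2017)).

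Rajaraman and Vaze (2018) brought in a second parameter. The *discriminant* $d_i$ is the factor by which the element chosen in iteration $i$ beats the best eligible alternative. Their main theorem is the guarantee

$$
\min\left\{1,\ \frac{1}{c+1/d_{\min}}\right\}, \tag{1}
$$

where $d_{\min}$ is the smallest discriminant met before the rest of the solution becomes forced.

Their proof, the only one we know of, compares the greedy solution $G$ with an optimal solution $\Omega$ all at once. It has three ingredients:

1. an inequality of Conforti and Cornuéjols, obtained by estimating the value of $G\cup\Omega$ from above and below;
2. an ordering lemma, from the same source, that pairs all elements of $\Omega$ with iterations of the algorithm and fixes the common elements;
3. a chain of lemmas on unique completions, showing that the forced elements lie in $\Omega$.

Can (1) be proved without these ingredients? It can. Let $V_i$ be the best value of a solution containing the first $i$ greedy elements, and let $\rho_i$ be the $i$-th greedy increment. To put the $i$-th greedy element into a solution attaining $V_{i-1}$, at most one element has to leave. The leaving element is one that the algorithm could have chosen, so it is worth at most $\rho_i/d_i$. The entering element is still worth at least $(1-c)\rho_i$. Thus $V$ drops by at most $\max\{0,\,c+1/d_i-1\}\,\rho_i$, and summing the drops gives (1). The first two ingredients disappear, and the third becomes a count of $K$ elements, where $K$ is the rank.

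Turning an optimal solution into the greedy one by successive exchanges is an old idea, familiar from linear objectives. The closest earlier argument is that of Sakaue (2017, Section 3.2), who uses the same exchange and a telescoping sum to prove the ratio $1/2$ for monotone $k$-submodular functions over a matroid. He follows Ward and Živný (2014), Ohsaka and Yoshida (2015) and Iwata et al. (2016). Related arguments appear in Lehmann et al. (2006) for the partition problem and in Buchbinder et al. (2015) for unconstrained maximization. Sakaue bounds the leaving element's worth by $\rho_i$ and discards the entering element's worth. Our contribution is to observe that the discriminant and the curvature control precisely these two terms, and that the sum can be stopped as soon as the solution is forced.

Avoiding $G\cup\Omega$, which is usually infeasible, has a further benefit. Liu et al. (2017) asked why curvature guarantees should depend on values outside the matroid. They defined a *partial curvature* using independent sets only, and obtained guarantees in terms of it when the function has a suitable extension to all sets. The present proof gives (1) with the partial curvature and needs no extension.

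## 2 Maximizing a Monotone Submodular Function over a Matroid

We follow the notation of Rajaraman and Vaze (2018), and write $S+j$ for $S\cup\{j\}$.

**Definition 1 (Matroid).** A matroid $(N,\mathcal M)$ consists of a finite set $N$ and a nonempty family $\mathcal M$ of *independent* subsets, closed under taking subsets, with the *augmentation property*: if $S,T\in\mathcal M$ and $|S|<|T|$, then $S+j\in\mathcal M$ for some $j\in T\setminus S$. The *rank* $K$ is the largest size of an independent set, and a *basis* is an independent set of size $K$.

**Definition 2 (Monotone submodular function, curvature).** Let $Z:2^N\to\mathbb R$ with $Z(\emptyset)=0$, and put $\rho_j(S)=Z(S+j)-Z(S)$. The function is *monotone and submodular* if

$$
0\le \rho_j(S)\le\rho_j(A)\qquad\text{whenever } A\subseteq S \text{ and } j\notin S. \tag{2}
$$

Its *curvature* is

$$
c=1-\min\left\{\frac{\rho_j(S)}{\rho_j(\emptyset)}:\ j\notin S,\ \rho_j(\emptyset)>0\right\}\in[0,1], \tag{3}
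$$

with $c=0$ if no such $j$ exists.

**Problem 1.** For a matroid $(N,\mathcal M)$ of rank $K$ and a monotone submodular $Z$, maximize $Z(S)$ over $S\in\mathcal M$.

Let $\Omega$ be an optimal solution. By augmentation and monotonicity we may take it to be a basis. For $S\in\mathcal M$, the set of *eligible* elements is $S_\perp=\{j\notin S: S+j\in\mathcal M\}$.

**Algorithm 1 (GREEDY).** Start with $G^0=\emptyset$. For $i=1,\dots,K$, choose $g_i\in G^{i-1}_\perp$ maximizing $\rho_{g_i}(G^{i-1})$, breaking ties arbitrarily, and set $G^i=G^{i-1}+g_i$. Return $G=G^K$.

Write $\rho_i=\rho_{g_i}(G^{i-1})$. These increments are nonnegative and sum to $Z(G)$.

**Definition 3 (Discriminant).** The discriminant in iteration $i$ is

$$
d_i=\frac{\rho_i}{\max\{\rho_j(G^{i-1}):\ j\in G^{i-1}_\perp,\ j\ne g_i\}}\ \ge 1,
$$

with $d_i=\infty$ if no eligible $j\neq g_i$ has a positive increment. Further,

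$$
i_0=\min\{i:\ |G^{i-1}_\perp|=K-i+1\},\qquad d_{\min}=\min_{i<i_0}d_i .
$$

Here $i$ ranges over $1,\dots,K+1$ in the definition of $i_0$, which exists because $G^K_\perp=\emptyset$. We set $d_{\min}=\infty$ if $i_0=1$, and $1/\infty=0$.

We state the main theorem without division, so that it also covers $Z(\Omega)=0$.

**Theorem 4** (Rajaraman and Vaze (2018), Theorem 9). *Every run of GREEDY on Problem 1 satisfies*

$$
Z(\Omega)\le\max\left\{1,\ c+\frac1{d_{\min}}\right\}Z(G).
$$

*Discussion:* This is the guarantee (1). Since $d_{\min}\ge1$, it contains the classical ratios $1/(1+c)$ and $1/2$, neither of which is assumed in the proof. The threshold $c+1/d_{\min}\le1$ for optimality has a direct meaning: in every exchange, the entering element is then worth at least as much as the leaving one.

**Proof sketch.** The best value of a basis containing $G^i$ equals $Z(\Omega)$ at $i=0$ and $Z(G)$ at $i=i_0-1$. In iteration $i$ it either stays the same or drops by at most $\rho_i/d_i-(1-c)\rho_i$. Add up the drops. The full proof is in Section 5.2.

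### 2.1 Discussion on the definition of curvature for Problem 1

Suppose that $Z$ is given only on $\mathcal M$, with $Z(\emptyset)=0$. Call it *monotone and submodular on $\mathcal M$* if (2) holds whenever $S+j\in\mathcal M$. Restricting (3) in the same way defines the partial curvature $c_{\mathcal M}$ of Liu et al. (2017).

**Corollary 5.** *If $Z$ is monotone and submodular on $\mathcal M$, then Theorem 4 holds with $c_{\mathcal M}$ in place of $c$. In particular, $Z(\Omega)\le(1+c_{\mathcal M})Z(G)$.*

Under the hypotheses of Problem 1 we have $c_{\mathcal M}\le c$, so nothing is lost. The corollary also covers functions with no monotone submodular extension to $2^N$ (see Liu et al. (2017), Example 1). For these, an argument through the value of $G\cup\Omega$ is unavailable.

## 3 The Submodular Partition Problem

**Problem 2.** There are $n$ resources, forming a set $\mathcal R$, and a finite nonempty set $\mathcal U$ of users. User $u$ has a monotone submodular valuation $Z_u$ on $2^{\mathcal R}$, with curvature $c_u$. Assign disjoint sets $S_u\subseteq\mathcal R$ to the users so as to maximize $\sum_u Z_u(S_u)$.

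Identify an allocation with its set $S$ of pairs $(u,r)$, and put $Z(S)=\sum_uZ_u(S_u)$. This is an instance of Problem 1 whose bases are the *complete* allocations, those assigning every resource.

**Algorithm 2 (GREEDY-M).** In iteration $i$, among pairs whose resource is unassigned, add a pair $g_i=(u_i,r_i)$ with the largest increment $\rho_i$.

Rajaraman and Vaze specify a tie-breaking rule, but the guarantee holds for every rule.

**Definition 6.** The partition discriminant compares only the users competing for the chosen resource:

$$
d_i^p=\frac{\rho_i}{\max_{u\neq u_i}\rho_{(u,r_i)}(G^{i-1})},
$$

with $d_i^p=\infty$ if no other user has a positive increment for $r_i$.

**Theorem 7** (Rajaraman and Vaze (2018), Theorem 13). *Every run of GREEDY-M on Problem 2 satisfies*

$$
Z(\Omega)\le\max\left\{1,\ \max_i\Big(c_{u_i}+\frac1{d_i^p}\Big)\right\}Z(G). \tag{4}
$$

*Discussion:* In this matroid an exchange just reassigns $r_i$ to $u_i$. This explains why only the competitors for $r_i$ and the curvature of $u_i$ appear.

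## 4 The Online Submodular Partition Problem

**Problem 3.** The resources of Problem 2 arrive in an order $r_1,\dots,r_n$, and each must be assigned permanently on arrival.

**Algorithm 3 (GREEDY-ON).** Give $r_i$ to a user $u_i$ maximizing $\rho_{(u,r_i)}(G^{i-1})$, breaking ties by any rule.

The discriminants of this run are again given by Definition 6.

**Theorem 8** (Rajaraman and Vaze (2018), Theorem 18). *For every arrival order, the output of GREEDY-ON satisfies (4).*

## 5 Appendix

### 5.1 Intermediate Lemma

**Lemma 9.** *If $A\subseteq S$ and $j\notin S$, then $(1-c)\rho_j(A)\le\rho_j(S)\le\rho_j(A)$.*

*Proof.* The upper bound is (2). For the lower bound, $\rho_j(S)\ge(1-c)\rho_j(\emptyset)\ge(1-c)\rho_j(A)$. The first step is (3), or monotonicity if $\rho_j(\emptyset)=0$, and the second is (2). ∎

### 5.2 Proof of Theorem 4

Put $\lambda=\max\{1,\,c+1/d_{\min}\}$ and

$$
V_i=\max\{Z(B):\ B\text{ is a basis and } G^i\subseteq B\}.
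$$

Then $V_0=Z(\Omega)$. For $m=i_0-1$, every basis containing $G^m$ lies in $G^m\cup G^m_\perp$, which has exactly $m+(K-m)=K$ elements. So $G$ is the only such basis, and $V_m=Z(G)$.

We claim that

$$
V_{i-1}-V_i\le(\lambda-1)\rho_i\qquad(1\le i\le m). \tag{5}
$$

Let $B$ attain $V_{i-1}$. If $g_i\in B$, then $V_i=V_{i-1}$ and (5) holds. Otherwise, augment $G^i$ with elements of $B$ until it is a basis. This basis has the form $S+g_i$, where $G^{i-1}\subseteq S\subseteq B$ and $|S|=K-1$. Write $B=S+b$.

We have $b\ne g_i$ because $g_i\notin B$. Also $b\in G^{i-1}_\perp$, because $b\notin S$ and $G^{i-1}+b\subseteq B$. Hence $\rho_b(G^{i-1})\le\rho_i/d_i$ by Definition 3. Using $V_i\ge Z(S+g_i)$, and then Lemma 9 with $A=G^{i-1}$, we get

$$
V_{i-1}-V_i\ \le\ Z(S+b)-Z(S+g_i)\ =\ \rho_b(S)-\rho_{g_i}(S)\ \le\ \frac{\rho_i}{d_i}-(1-c)\rho_i. \tag{6}
$$

Since $d_i\ge d_{\min}$, this proves (5). Summing (5) gives

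$$
Z(\Omega)-Z(G)=V_0-V_m\le(\lambda-1)\sum_{i=1}^m\rho_i\le(\lambda-1)Z(G). \qquad ∎
$$

### 5.3 Proof of Corollary 5

When $S+j\in\mathcal M$, the proof of Lemma 9 involves only subsets of $S+j$, and is valid with $c_{\mathcal M}$ in place of $c$. Section 5.2 applies the lemma only when $S+j$ is one of the bases $S+b$ and $S+g_i$. Every other set evaluated there, or by the algorithm, is also independent. That proof therefore applies unchanged. The last assertion follows from $d_{\min}\ge1$. ∎

### 5.4 Proof of Theorems 7 and 8

Fix a run of either algorithm, and let $\lambda$ be the factor multiplying $Z(G)$ in (4). Let $V_i$ be the best value of a complete allocation containing $G^i$. Then $V_0=Z(\Omega)$ and $V_n=Z(G)$.

Let $B$ attain $V_{i-1}$, and let $b=(u,r_i)$ be its pair containing $r_i$. If $u=u_i$, then $V_i=V_{i-1}$. Otherwise put $S=B\setminus\{b\}$. Since $r_i$ is unassigned in $G^{i-1}$, we have $G^{i-1}\subseteq S$, and $S+g_i$ is a complete allocation containing $G^i$. Definition 6, together with Lemma 9 applied to $Z_u$ and to $Z_{u_i}$, gives

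$$
V_{i-1}-V_i\le\rho_b(S)-\rho_{g_i}(S)\le\frac{\rho_i}{d_i^p}-(1-c_{u_i})\rho_i .
$$

In both cases $V_{i-1}-V_i\le(\lambda-1)\rho_i$. Summing over $i=1,\dots,n$ proves (4). ∎
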